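# EXTENSION OF LIPSCHITZ QUASICONVEX FUNCTIONS FROM SECTIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset A$ be nonempty convex sets in a normed space such that $d(y,C)\le\lambda\, d(y,A)$ for some $\lambda\ge1$ and all $y$ in the affine hull of $C$. We prove that every $L$-Lipschitz quasiconvex function on $C$ has a $\gamma\lambda L$-Lipschitz quasiconvex extension to $A$, where $\gamma=3.591\ldots$ solves $\gamma\ln\gamma=\gamma+1$. For each $\lambda$, no constant smaller than $\gamma\lambda$ works for all such pairs. Uniformly continuous quasiconvex functions extend too, with the modulus of continuity preserved up to constants. No rotundity is needed: the result covers every nonempty bounded section of an open convex set by a subspace.

Conversely, let $C$ be bounded, of dimension at least two, and with nonempty interior in its affine hull. If all Lipschitz quasiconvex functions on $C$ have Lipschitz quasiconvex extensions to $A$, then the above inequality holds for some $\lambda$.

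*Mathematics Subject Classification.* Primary 26B25, 52A05; Secondary 46A55.

*Key words and phrases.* Quasiconvex function, Lipschitz extension, section of a convex set, linear regularity, sharp constant.

## 1. Introduction

A real function on a convex set is *quasiconvex* when each of its sub-level sets is convex. De Bernardi and Veselý [4, Theorem 3.4] proved that a uniformly continuous quasiconvex function on a subspace $Y$ of a normed space $X$ extends to a quasiconvex function on $X$ with the same invertible modulus of continuity. In particular, Lipschitz constants are preserved. Other domains behave worse. Uniformly continuous extensions exist from uniformly convex sets [4, Theorem 5.5], but without local uniform rotundity even continuous ones may fail to exist [6]. Moreover, on every proper convex body in dimension at least two, some Lipschitz quasiconvex function has no Lipschitz quasiconvex extension to $X$ [7, Theorem 5.3].

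This paper concerns the relative form of the subspace theorem: given a convex set $A\subset X$, extend from the section $A\cap Y$ to $A$. For open $A$ and continuous functions, the problem was studied in [3, 5], with no control of moduli. For uniformly continuous functions, the closest result known to us is [4, Corollary 5.9]. It requires $A\cap Y$ to be uniformly convex, and it obtains the extension by restriction from the whole of $X$. By the negative results just quoted, that route can neither avoid rotundity nor preserve the Lipschitz property.

We show that both become possible if one stays inside $A$. For $\lambda\ge1$, call a pair of nonempty convex sets $C\subset A$ *$\lambda$-regular* if
$$d(y,C)\le\lambda\,d(y,A)\qquad\text{for all } y\in\operatorname{aff}(C).$$
Section 2 contains examples and preliminaries. The main result, Theorem 3.4 below, states that for such a pair every $L$-Lipschitz quasiconvex function on $C$ has a $\gamma\lambda L$-Lipschitz quasiconvex extension to $A$. Here $\gamma=3.591\ldots$ is given by $\gamma\ln\gamma=\gamma+1$. A quasiconvex function with a modulus of continuity $\omega(t)$ has a quasiconvex extension with modulus $4\omega(\gamma\lambda t)$. Thus, for extension from $A\cap Y$ to an open convex $A$, uniform convexity of the section can be replaced by boundedness, and the Lipschitz and Hölder classes are preserved (Corollary 3.6). When $C$ is a subspace, the same proof gives the subspace theorem of [4] with no loss in the constants (Remark 3.5).

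The proof has two steps. First we construct a Lipschitz extension that satisfies the quasiconvexity inequality on segments with an endpoint in $C$. Then we show that this weaker property suffices. The first step averages over scales with respect to $ds/s$. This device and the number $\gamma$ are familiar from randomized geometric strategies for the linear search and minimum latency problems [2, 8].

In Section 4 we prove that the constant $\gamma\lambda$ is optimal for every $\lambda\ge1$, already among hyperplane sections of compact convex bodies of arbitrarily large finite dimension.

In Section 5 we prove that regularity characterizes the Lipschitz extension property when $C$ is bounded, has dimension at least two, and has nonempty interior in its affine hull. For bounded bodies, [7, Theorem 5.3] is the case $A=X$. Finally, a parabolic section of a cone in $\mathbb R^3$ shows that, for unbounded sections, even uniformly continuous extensions need not exist.

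## 2. Preliminaries

**2.1. Notation.** Throughout, $X$ is a real normed space, and subspaces need not be closed. We write $B(x;r)$ and $U(x;r)$ for closed and open balls, $B_X:=B(0;1)$, and $d(x,E):=\inf_{e\in E}\|x-e\|$, with $d(x,\emptyset)=\infty$. The set of points of the domain of $f$ at which $f\le\alpha$ is denoted by $[f\le\alpha]$, and similarly for other inequalities.

The *least modulus of continuity* of $f\colon E\to\mathbb R$ is
$$\omega_f(t):=\sup\{|f(x)-f(y)|:\ x,y\in E,\ \|x-y\|\le t\}.$$
If $E$ is convex and $f$ is uniformly continuous, then $\omega_f$ is finite, nondecreasing, subadditive and continuous, and $\omega_f(0)=0$.

Quasiconvexity is preserved by suprema and pointwise limits, hence by upper limits, and by composition on the left with nondecreasing functions.

The letter $\gamma$ always denotes the unique solution of $\gamma\ln\gamma=\gamma+1$ in $(1,\infty)$. The convex function $r\mapsto1+r-\gamma\ln r$ attains its minimum, zero, at $r=\gamma$. Hence
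$$\gamma\ln r\le 1+r\qquad(r>0). \tag{1}$$

**2.2. Regular pairs.** The following condition is a form of the linear regularity used in convex feasibility problems (see [1]).

**Definition 2.1.** Let $C\subset A$ be nonempty convex subsets of $X$, and let $\lambda\ge1$. The pair $(C,A)$ is *$\lambda$-regular* if $d(y,C)\le\lambda\,d(y,A)$ for every $y\in\operatorname{aff}(C)$. It is *regular* if it is $\lambda$-regular for some $\lambda\ge1$.

In a regular pair, $C$ is dense in the section $A\cap\operatorname{aff}(C)$. The next lemma collects standard error bounds (cf. [9, 10]).

**Lemma 2.2.** *Let $A\subset X$ be convex, $Y\subset X$ a subspace, and $C:=A\cap Y\neq\emptyset$.*

*(a) If $c\in Y$, $0<r\le R$, $U(c;r)\subset A$ and $C\subset B(c;R)$, then $(C,A)$ is $(R/r)$-regular.*

*(b) If $v\in Y$, $\|v\|=1$, $0<r\le1$ and $A+sU(v;r)\subset A$ for all $s>0$, then $(C,A)$ is $(1/r)$-regular.*

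*(c) If $X$ is finite-dimensional and $A$ is a polyhedron, then $(C,A)$ is regular.*

*Proof.* (a) Assume that $c=0$, and let $p$ be the Minkowski functional of $A$. For $y\in Y$ we have $p(y)\le1+d(y,A)/r$. If $s>1+d(y,A)/r$, then $y/s\in C$ and $\|y-y/s\|=(s-1)\|y/s\|\le(s-1)R$.

(b) If $y\in Y$, $x\in A$ and $s>\|y-x\|/r$, then $y+sv=x+s\big(v+\frac{y-x}{s}\big)\in C$. Hence $d(y,C)\le s$.

(c) By Hoffman's theorem [9], the distance from the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation of an inequality of the system. Describe $C$ by the constraints of $A$ together with those of $Y$. A point $y\in Y$ can violate only the former, and by at most a constant times $d(y,A)$. □

**2.3. Quasiconvex functions and chains of convex sets.** Both the extensions and the counterexamples will be built with the following lemma. Functions of this kind appear in [6] and in [7, Section 5].

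**Lemma 2.3.** *Let $M_1,\dots,M_m$ be nonempty convex subsets of a convex set $E\subset X$, and let $\varepsilon_1,\dots,\varepsilon_{m-1}\ge0$ satisfy*
$$\{u\in E:\ d(u,M_k)\le\varepsilon_k\}\subset M_{k+1}\qquad(k<m).$$
*Put $\sigma_k:=\sum_{i<k}\varepsilon_i$. Then, for $u\in E$,*
$$h(u):=\min_{k\le m}\big(\sigma_k+d(u,M_k)\big)=\sum_{k<m}\min\{\varepsilon_k,d(u,M_k)\}+d(u,M_m), \tag{2}$$
*and $h$ is a $1$-Lipschitz quasiconvex function on $E$.*

*Proof.* Set $\varepsilon_m=\sigma_{m+1}=\infty$. Given $u\in E$, let $k=k(u)$ be the least index with $d(u,M_k)\le\varepsilon_k$. Then $u\in M_i$ for all $i>k$. So the right-hand side of (2) equals $\sigma_k+d(u,M_k)$, which is at most $\sigma_i$ for $i>k$.

If $j<k$ and $a\in M_j$, then the point of $[a,u]$ at distance $\varepsilon_j$ from $a$ belongs to $M_{j+1}$. Hence $\sigma_j+d(u,M_j)\ge\sigma_{j+1}+d(u,M_{j+1})$. Thus the minimum is attained at $k(u)$, and (2) follows.

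As a minimum of $1$-Lipschitz functions, $h$ is $1$-Lipschitz. For $\sigma_k\le\alpha<\sigma_{k+1}$ we have
$$[h\le\alpha]=\{u\in E:\ d(u,M_k)\le\alpha-\sigma_k\}.$$
Indeed, "$\supset$" is immediate. If $h(u)\le\alpha$, then either $k(u)=k$, or $k(u)<k$ and $u\in M_k$, and this gives "$\subset$". So all sub-level sets of $h$ are convex. □

## 3. Extension from a section

**3.1. Averaged balls.** Let $C\subset X$ be a nonempty convex set, and $Y:=\operatorname{aff}(C)$. The set $C\cap B(y;t)$ need not depend on $t$ in a Lipschitz way when $t$ is close to $d(y,C)$. Averaging over the radius removes this defect.

**Definition 3.1.** For $y\in Y$ and $t>0$, let $S(y,t)$ be the set of all points
$$\frac1{\ln\gamma}\int_t^{\gamma t}c(s)\,\frac{ds}{s},$$
where $c\colon[t,\gamma t]\to C$ is a step function such that $\|c(s)-y\|\le s$ for every $s$.

Each such point is a finite convex combination of points of $C$.

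**Lemma 3.2.** *Let $y\in Y$ and $t>0$.*

*(a) $C\cap B(y;t)\subset S(y,t)\subset C\cap B(y;\gamma t)$.*

*(b) If $z\in C$ and $0<\theta\le1$, then $(1-\theta)z+\theta S(y,t)\subset S\big((1-\theta)z+\theta y,\ \theta t\big)$.*

*(c) If $C\cap B(y;t)\ne\emptyset$ and $t'\ge t$, then for each $u'\in S(y,t')$ there is $u\in S(y,t)$ with $\|u-u'\|\le\gamma(t'-t)$.*

*Proof.* For (a), use constant functions and the convexity of $C\cap B(y;\gamma t)$. For (b), replace $c$ by the function $s\mapsto(1-\theta)z+\theta c(s/\theta)$ on $[\theta t,\gamma\theta t]$.

(c) By subdividing $[t,t']$, it is enough to treat the case $t'\le\gamma t$. Let $u'$ be represented by $c'\colon[t',\gamma t']\to C$, and pick $w\in C\cap B(y;t)$. Put $c:=w$ on $[t,t')$ and $c:=c'$ on $[t',\gamma t]$. Then $c$ represents a point $u\in S(y,t)$, and
$$(\ln\gamma)(u-u')=\int_t^{t'}(w-y)\,\frac{ds}s-\int_{\gamma t}^{\gamma t'}(c'(s)-y)\,\frac{ds}s .$$
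The norm of the right-hand side is at most $(1+\gamma)(t'-t)=(\gamma\ln\gamma)(t'-t)$. □

**3.2. Extension of quasiconvex functions from a section.** The next proposition shows that only segments with an endpoint in $C$ matter. It needs no regularity.

**Proposition 3.3.** *Let $C\subset A$ be nonempty convex sets, $K>0$, and $G\colon A\to\mathbb R$ a $K$-Lipschitz function such that*
$$G\big((1-\theta)z+\theta x\big)\le\max\{G(z),G(x)\}\qquad(z\in C,\ x\in A,\ 0\le\theta\le1). \tag{3}$$
*Then there is a $K$-Lipschitz quasiconvex function $F\ge G$ on $A$ with $F=G$ on $C$.*

*Proof.* Let $Z=\{z_1,\dots,z_m\}$ be a nonempty finite subset of $C$, numbered so that the values $\alpha_k:=G(z_k)$ are nondecreasing. Put $D_1:=\{z_1\}$ and, for $k<m$,
$$D_k':=\Big\{x\in A:\ d(x,D_k)\le\frac{\alpha_{k+1}-\alpha_k}{K}\Big\},\qquad D_{k+1}:=\operatorname{conv}\big(D_k'\cup\{z_{k+1}\}\big).$$
These are convex subsets of $A$.

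We claim that $G\le\alpha_k$ on $D_k$. This is clear for $k=1$. If it holds for $k$, then $G\le\alpha_{k+1}$ on $D_k'$, because $G$ is $K$-Lipschitz. Every point of $D_{k+1}$ lies on a segment from $z_{k+1}\in C$ to a point of $D_k'$, so (3) gives the claim for $k+1$.

By Lemma 2.3, the function
$$F_Z:=\min_{k\le m}\big(\alpha_k+K\,d(\cdot,D_k)\big)$$
is $K$-Lipschitz and quasiconvex on $A$. The claim gives $F_Z\ge G$. Since $z_k\in D_k$, we have $F_Z=G$ on $Z$.

Now put $H_Z:=\sup\{F_{Z'}:\ Z\subset Z'\subset C,\ Z'\text{ finite}\}$. This function equals $G$ on $Z$, so it is finite, $K$-Lipschitz and quasiconvex. The net $(H_Z)$ is nonincreasing and bounded below by $G$. Its pointwise limit is the required $F$. □

We can now prove the main theorem.

**Theorem 3.4.** *Let $(C,A)$ be a $\lambda$-regular pair of convex sets in a normed space, and let $f\colon C\to\mathbb R$ be quasiconvex.*

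*(a) If $f$ is $L$-Lipschitz, then it has a $\gamma\lambda L$-Lipschitz quasiconvex extension to $A$.*

*(b) If $f$ is uniformly continuous, then it has a quasiconvex extension $F\colon A\to\mathbb R$ with*
$$\omega_F(t)\le4\,\omega_f(\gamma\lambda t)\qquad(t\ge0).$$

*Proof.* (a) We may assume that $L=1$. Let $Y:=\operatorname{aff}(C)$. Call $(y,t)$ *admissible for* $x\in A$ if $y\in Y$ and $t>\lambda\|x-y\|$. In that case $t>d(y,C)$ by regularity. Hence $C\cap B(y;t)\neq\emptyset$, and $S(y,t)$ is a nonempty bounded subset of $C$. Define
$$G(x):=\sup\big\{\inf f(S(y,t)):\ (y,t)\text{ admissible for }x\big\}\qquad(x\in A).$$
We verify that $G$ extends $f$ and satisfies the assumptions of Proposition 3.3 with $K=\gamma\lambda$.

Let $x\in C$. Since $\lambda\ge1$, Lemma 3.2(a) gives $x\in S(y,t)$ for every admissible $(y,t)$. Thus $G(x)\le f(x)$. Taking $y=x$, we also get $G(x)\ge f(x)-\gamma t$ for all $t>0$. So $G=f$ on $C$.

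Let $x,x'\in A$, and let $(y,t)$ be admissible for $x$. Put $t':=t+\lambda\|x-x'\|$. Then $(y,t')$ is admissible for $x'$, and Lemma 3.2(c) yields
$$\inf f(S(y,t))\le\inf f(S(y,t'))+\gamma(t'-t)\le G(x')+\gamma\lambda\|x-x'\|.$$
Therefore $G$ is finite and $\gamma\lambda$-Lipschitz.

Finally, let $z\in C$, $x\in A$, $0<\theta\le1$, and let $(y,t)$ be admissible for $(1-\theta)z+\theta x$. Since $Y$ is affine, $y=(1-\theta)z+\theta y_1$ for some $y_1\in Y$. Then $(y_1,t/\theta)$ is admissible for $x$. By Lemma 3.2(b) and the quasiconvexity of $f$,
$$\inf f(S(y,t))\le\max\big\{f(z),\ \inf f(S(y_1,t/\theta))\big\}\le\max\{G(z),G(x)\}.$$
This proves (3), and Proposition 3.3 gives the extension.

(b) Put $K:=\gamma\lambda$. Fix $\eta>0$ and let $\omega(t):=\omega_f(t)+\eta t$, a subadditive increasing homeomorphism of $[0,\infty)$. For $n\in\mathbb Z$, set $\varepsilon_n:=\omega^{-1}(2^{-n-1})$. Subadditivity gives $2\varepsilon_{n+1}\le\varepsilon_n$.

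Fix $z\in C$, and put $\beta:=f(z)$ and $M_n:=[f\le\beta-2^{-n}]$. If $u\in C$ and $d(u,M_n)\le\varepsilon_n$, then $u\in M_{n+1}$. Consider
$$h(u):=\sum_{n\in\mathbb Z}\big(\min\{\varepsilon_n,d(u,M_n)\}-\varepsilon_n\big)\qquad(u\in C).$$
The $n$-th term lies in $[-\varepsilon_n,0]$, and it vanishes if $M_n=\emptyset$ or $u\notin M_{n+1}$. Hence the series converges, $h(z)=0$, and $h\le-\varepsilon_n$ on $M_n$. Apply Lemma 2.3 to the partial sums, with $C$ as the last set of the chain. It shows that $h$ is $1$-Lipschitz and quasiconvex.

By (a), $h$ has a $K$-Lipschitz quasiconvex extension $H$ to $A$. Then
$$F_z:=\beta-4\,\omega\big(\max\{-H,0\}\big)$$
is quasiconvex, $F_z(z)=f(z)$, and $\omega_{F_z}(t)\le4\omega(Kt)$ by subadditivity.

Moreover, $F_z(u)\le f(u)$ for all $u\in C$. This is obvious if $f(u)\ge\beta$. Otherwise, let $n$ be the least integer with $u\in M_n$. Then
$$f(u)>\beta-2^{-n+1}=\beta-4\omega(\varepsilon_n)\ge F_z(u).$$

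Consequently $F^\eta:=\sup_{z\in C}F_z$ is a real-valued quasiconvex extension of $f$ with $\omega_{F^\eta}(t)\le4\omega_f(Kt)+4\eta Kt$. The function $F:=\limsup_{j\to\infty}F^{1/j}$ has the stated properties. □

**Remark 3.5.** The proof uses the sets $S(y,t)$ only through Lemma 3.2. In two cases, simpler sets give better constants.

(i) *If the norm comes from an inner product, $\gamma$ can be replaced by $2$.* Take $S(y,t):=C\cap B(y;\sqrt2\,t)$. Parts (a) and (b) of Lemma 3.2 are clear. For (c), join $u'\in S(y,t')\setminus S(y,t)$ to a point of $C\cap B(y;t)$, and let $u$ be the first point of this segment that lies in $S(y,t)$. The line containing the segment has distance $a\le t$ from $y$, and so
$$\|u-u'\|\le\sqrt{2t'^2-a^2}-\sqrt{2t^2-a^2}\le2(t'-t).$$

(ii) *If $C=Y$ is a subspace, both $\gamma\lambda$ and $4$ can be replaced by $1$.* Take $\lambda=1$ and $S(y,t):=Y\cap B(y;t)$. Then Lemma 3.2(c) holds with constant $1$. In the proof of (b), use $h:=-d(\cdot,[f\ge\beta])$. This function is quasiconvex, because the distance from the complement of an open convex subset of $Y$ is concave on that subset. It satisfies $\beta-\omega(-h)\le f$, so the factor $4$ is not needed. This recovers [4, Theorem 3.4].

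Combining Theorem 3.4 with Lemma 2.2, we obtain the following.

**Corollary 3.6.** *Let $A\subset X$ be convex, and let $Y$ be a subspace that meets $A$. Assume one of the following:*

- *$Y$ meets the interior of $A$, and $A\cap Y$ is bounded;*
- *$Y$ meets the interior of $A$, and $A$ is a cone with vertex at the origin;*
- *$X$ is finite-dimensional, and $A$ is a polyhedron.*

*Then every uniformly continuous quasiconvex function $f$ on $A\cap Y$ has a uniformly continuous quasiconvex extension to $A$. If $f$ is $a$-Hölder, $0<a\le1$, the extension can be taken $a$-Hölder.*

*In particular, for any subspace $Y$ of any normed space $X$, every $L$-Lipschitz quasiconvex function on $B_Y$ has a $\gamma L$-Lipschitz quasiconvex extension to $B_X$.*

We do not claim optimality of the factor $4$ in Theorem 3.4(b), nor of $\gamma$ in the special case of unit balls.

## 4. Optimality of the constant

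This section shows that the constant in Theorem 3.4(a) cannot be lowered for any value of $\lambda$.

**Theorem 4.1.** *Let $\lambda\ge1$ and $0<L<\gamma\lambda$. There exist a finite-dimensional normed space $X$, a compact convex set $A\subset X$, and a hyperplane $Y$ meeting the interior of $A$, such that:*

- *the pair $(A\cap Y,A)$ is $\lambda$-regular;*
- *some $1$-Lipschitz quasiconvex function on $A\cap Y$ has no $L$-Lipschitz quasiconvex extension to $A$.*

*Proof.* Choose $q\in(0,1)$ so close to $1$ that
$$b:=\gamma\lambda q\ln(1/q)>L(1-q)=:\ell .$$
Put $P:=1+b\sup_{j\ge0}jq^j$, and fix $N\in\mathbb N$ with
$$N(b-\ell)>L(P+1). \tag{4}$$
Let $Y:=\mathbb R^{N+1}$ with the norm $\|u\|:=\max_{0\le j\le N}q^j|u_j|$. Let $X:=Y\times\mathbb R$ with the norm $\|(u,t)\|:=\|u\|+|t|$, and identify $Y$ with $Y\times\{0\}$. We first work with the unbounded convex sets
$$C:=\{u\in Y:\ u_0\ge u_1\ge\dots\ge u_N\},\qquad E:=\{(u,t):\ 0\le t\le1,\ d(u,C)\le\lambda t\}.$$

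*Step 1: the function.* For $0\le k\le N$, put
$$M_k:=\{u\in C:\ u_k\le LP+k\ell\},\qquad\alpha_k:=LP+L(1-q^k).$$
Clearly $C\cap B(0;LP)\subset M_0$. If $k<N$, $u\in C$ and $d(u,M_k)\le\ell q^k$, then $u_{k+1}\le u_k\le LP+(k+1)\ell$, so $u\in M_{k+1}$.

Apply Lemma 2.3 to the chain $\{0\},M_0,\dots,M_N$ and the numbers $LP,\ell,\ell q,\dots,\ell q^{N-1}$. We get a $1$-Lipschitz quasiconvex function $f$ on $C$ with
$$f(0)=0,\qquad f\le\alpha_k\ \text{ on }M_k,\qquad f=\alpha_N+d(\cdot,M_N)\ \text{ on }C\setminus M_N .$$

*Step 2: some points of $E$.* For $0\le k\le N$, define $y^k\in Y$ by
$$y^k_j:=\begin{cases}kb+\lambda q(k-j)&\text{if }j\le k,\\ jb&\text{if }j\ge k.\end{cases}$$
Let $c^k$ be obtained from $y^k$ by replacing every coordinate of index $j\ge k$ with $kb+\lambda q$. Then $c^k\in C$.

By (1), for each integer $n\ge0$ we have $nb=\lambda q\,\gamma\ln(q^{-n})\le\lambda q(1+q^{-n})$. Hence $|nb-\lambda q|\le\lambda q^{1-n}$. Taking $n=j-k$, we obtain $\|y^k-c^k\|\le\lambda q^{k+1}$. So both $(y^k,q^k)$ and $(y^k,q^{k+1})$ belong to $E$.

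*Step 3: $f$ has no $L$-Lipschitz quasiconvex extension to $E$.* Suppose that $F$ is such an extension. We show by induction that
$$F(y^k,q^k)\le\alpha_k\qquad(0\le k\le N). \tag{5}$$
For $k=0$, this follows from $F(0)=0$ and $\|(y^0,1)\|\le P$.

Assume (5) for some $k<N$. Then $F(y^k,q^{k+1})\le\alpha_k+\ell q^k=\alpha_{k+1}$. The vector $\zeta:=y^{k+1}-y^k$ has coordinates $b+\lambda q$ for $j\le k$ and $0$ for $j>k$. Hence $T\zeta\in M_{k+1}$ for all $T>1$, and quasiconvexity gives
$$F\Big(\big(1-\tfrac1T\big)(y^k,q^{k+1})+\tfrac1T(T\zeta,0)\Big)\le\alpha_{k+1}.$$
Letting $T\to\infty$, we get (5) for $k+1$.

Since $y^N\in C$, (5) implies $f(y^N)\le\alpha_N+Lq^N$. On the other hand, (4) gives
$$d(y^N,M_N)\ge q^N(Nb-LP-N\ell)>Lq^N,$$
so $f(y^N)>\alpha_N+Lq^N$. This is a contradiction.

*Step 4: passage to compact sets.* For $m\in\mathbb N$, let $C_m:=C\cap mB_Y$, a compact convex set with nonempty interior in $Y$. Its signed distance function $\delta_m(u):=d(u,C_m)-d(u,Y\setminus C_m)$ is convex and continuous on $Y$. Put
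$$A_m:=\{(u,t):\ |t|\le1,\ \delta_m(u)\le\lambda t\}.$$
Then $A_m$ is compact and convex, its interior meets $Y$, and $A_m\cap Y=C_m$. For $y\in Y$ and $(u,t)\in A_m$,
$$d(y,C_m)\le\|y-u\|+\lambda|t|\le\lambda\|(y,0)-(u,t)\|.$$
Thus $(C_m,A_m)$ is $\lambda$-regular.

Distances from $C$ are attained, so each point of $E$ lies in $A_m$ for all large $m$. If every $f|_{C_m}$ had an $L$-Lipschitz quasiconvex extension $F_m$ to $A_m$, then $\limsup_mF_m$ would contradict Step 3. Hence $A:=A_m$ works for some $m$. □

## 5. Necessity of regularity

**5.1. An obstruction to extension.** As in the counterexamples of [6, 7], we use sub-level sets bounded by hyperplanes that are almost tangent to $C$. Here the point that witnesses the obstruction is allowed to lie outside the affine hull of $C$.

**Proposition 5.1.** *Let $Y$ be a subspace of $X$, and let $C\subset Y$ and $A\supset C$ be convex. Let $g\in Y^*$ with $\|g\|=1$, and let $P\ge1$. For each $n\in\mathbb N$, let $c_n,w_n,e_n\in Y$, $\varphi_n\in Y^*$, $v_n\in X$, $\rho_n>0$ and $\theta_n\in(0,1]$. Write*
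$$\pi_n(a,b):=c_n+\rho_n(a\,w_n+b\,\theta_ne_n)\qquad(a,b\in\mathbb R).$$
*Assume that:*

*(a) the norms of $w_n,e_n,\varphi_n,v_n$ are at most $P$;*

*(b) $g(w_n)=\varphi_n(e_n)=1$, $g(e_n)=\varphi_n(w_n)=0$, and $\varphi_n\le\varphi_n(c_n)$ on $C$;*

*(c) $\pi_n(1,-1)$, $\pi_n(5,-1)$, $\pi_n(7,-3)$ belong to $C$, and $\pi_n(1,3)+\rho_n\theta_nv_n\in A$;*

*(d) the intervals $I_n:=[g(c_n)+\rho_n,\ g(c_n)+8\rho_n]$ are pairwise disjoint.*

*Then there is a $1$-Lipschitz quasiconvex function $f$ on $C$ such that every quasiconvex extension $F\colon A\to\mathbb R$ of $f$ satisfies, for each $n$,*
$$\omega_F(5P\rho_n\theta_n)>\rho_n\qquad\text{or}\qquad\omega_F\big(\rho_n\theta_n\|v_n\|\big)\ge\frac{\rho_n\theta_n}{3P}. \tag{6}$$

*Proof.* Define affine functions on $Y$ by
$$a_n(u):=\frac{g(u-c_n)}{\rho_n},\qquad b_n(u):=\frac{\varphi_n(u-c_n)}{\rho_n\theta_n}.$$
At $\pi_n(a,b)$ they take the values $a$ and $b$, and $b_n\le0$ on $C$. Put
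$$M_n:=\{u\in C:\ a_n(u)\le1\},\qquad N_n:=\{u\in C:\ a_n(u)\le7,\ a_n(u)+2b_n(u)\le2\}.$$
These sets are convex, and they are nonempty by (c).

Let $u\in C$. If $d(u,M_n)\le\rho_n$, then $a_n(u)\le2$, and so $u\in N_n$. If $d(u,N_n)\le\rho_n$, then $a_n(u)\le8$, and so $u\in M_m$ whenever $I_m$ lies to the right of $I_n$. By Lemma 2.3, the sum of any finite subfamily of the functions
$$h_n:=\min\{\rho_n,d(\cdot,M_n)\}+\min\{\rho_n,d(\cdot,N_n)\}$$
is $1$-Lipschitz and quasiconvex on $C$.

We have $h_n(u)=0$ if $g(u)$ lies to the left of $I_n$, and $h_n(u)=2\rho_n$ if it lies to the right. Fix $u_0\in C$ and set
$$f(u):=\sum_n\big(h_n(u)-h_n(u_0)\big)\qquad(u\in C).$$
The $n$-th term has absolute value at most $2\rho_n$, and it vanishes unless $I_n$ meets the closed interval with endpoints $g(u)$ and $g(u_0)$. So the series converges by (d). The function $f$ is $1$-Lipschitz and quasiconvex, and $f-h_n$ is constant on $C\cap g^{-1}(I_n)$.

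Fix $n$ and omit it from the notation. Let
$$u:=\pi(1,-1),\quad y:=\pi(5,-1),\quad z:=\pi(7,-3),\quad x:=\pi(1,3)+\rho\theta v .$$
Then $u\in M$, $z\in N$, and both $y$ and $z$ have distance more than $\rho$ from $M$. The function $a+2b$ is $\frac{3P}{\rho\theta}$-Lipschitz and equals $3$ at $y$, so $d(y,N)\ge\frac{\rho\theta}{3P}$. Since $g(u),g(y),g(z)\in I$, it follows that
$$f(z)=f(u)+\rho,\qquad f(y)\ge f(z)+\frac{\rho\theta}{3P}.$$

Suppose that the first inequality in (6) fails. As $\|x-u\|\le5P\rho\theta$, we get $F(x)\le f(u)+\rho=f(z)$. By quasiconvexity, $F\le f(z)$ at the point $\frac13x+\frac23z=y+\frac13\rho\theta v$. Comparing this value with $f(y)$ gives the second inequality in (6). □

**5.2. Characterization of the Lipschitz extension property.**

**Theorem 5.2.** *Let $C\subset A$ be convex sets in a normed space. Assume that $C$ is bounded, has dimension at least two, and has nonempty interior in $\operatorname{aff}(C)$. The following assertions are equivalent.*

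*(i) The pair $(C,A)$ is regular.*

*(ii) There is $K>0$ such that every uniformly continuous quasiconvex $f\colon C\to\mathbb R$ has a quasiconvex extension $F\colon A\to\mathbb R$ with $\omega_F(t)\le4\omega_f(Kt)$ for all $t\ge0$.*

*(iii) Every Lipschitz quasiconvex function on $C$ has a Lipschitz quasiconvex extension to $A$.*

*Proof.* Theorem 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is obvious. Assume that (i) fails. We show that (iii) fails.

Passing to the closures of $C$ and $A$ affects neither (i) nor (iii), so let both sets be closed. After a translation, $Y:=\operatorname{aff}(C)$ is a subspace and $rB_Y\subset C\subset RB_Y$ for some $r,R>0$. Let $p$ be the Minkowski functional of $C$ in $Y$. Fix norm-one functionals $g_1,g_2\in Y^*$ and vectors $u_1,u_2\in Y$ with $g_i(u_j)=\delta_{ij}$.

Let $n\in\mathbb N$. Since (i) fails, there are $y\in Y$ and $x\in A$ with $d(y,C)>nR\|x-y\|$. A convex function on a plane is differentiable almost everywhere. So, after moving $y$ slightly, we may assume that the restriction of $p$ to $y+\operatorname{span}\{u_1,u_2\}$ is differentiable at $y$. Put
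$$c:=\frac y{p(y)}\in C,\qquad\tau:=p(y)-1>0,\qquad v:=\frac{x-y}\tau .$$
Then $d(y,C)\le\|y-c\|\le\tau R$, and therefore
$$\|v\|<1/n,\qquad c+\tau(c+v)=x\in A. \tag{7}$$

Take $\varphi\in Y^*$ with $\varphi\le p$ and $\varphi(c)=1$, so that $\|\varphi\|\le1/r$. The differentiability and the positive homogeneity of $p$ give
$$p(c+\rho\xi)=1+\rho\varphi(\xi)+o(\rho)\quad\text{as }\rho\to0^+,\qquad\xi\in\operatorname{span}\{c,u_1,u_2\}. \tag{8}$$

The $2\times2$ matrix $\big(g_i(c)\varphi(u_j)\big)$ is singular. Hence one of its entries differs by at least $\frac12$ from the corresponding entry of the identity matrix. For such $i,j$, define
$$w:=\frac{u_j-\varphi(u_j)c}{\delta_{ij}-g_i(c)\varphi(u_j)},\qquad e:=c-g_i(c)w .$$
Then $g_i(w)=\varphi(e)=1$ and $g_i(e)=\varphi(w)=0$. The norms of $w$ and $e$ are bounded independently of $n$.

Let $\theta:=1/n$ and $\pi(a,b):=c+\rho(aw+b\theta e)$. By (8), the points $\pi(1,-1)$, $\pi(5,-1)$, $\pi(7,-3)$ lie in $C$ for all small $\rho>0$. Moreover, $\pi(1,3)+4\rho\theta v$ is the midpoint of
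$$c+8\rho\theta(c+v)\qquad\text{and}\qquad c+\rho(2w+6\theta e-8\theta c).$$
For small $\rho$, the first of these points is in $A$ by (7). The second is in $C$ by (8), since $\varphi(2w+6\theta e-8\theta c)=-2\theta$.

Denote the objects just constructed by $c_n,w_n,e_n,\varphi_n,\theta_n$, and put $v_n:=4v$. Pass to a subsequence along which the index $i$ is fixed and, with $g:=g_i$, the sequence $g(c_n)$ is constant or strictly monotone. In either case the numbers $\rho_n$ can be chosen as small as required above and such that the intervals $I_n$ are pairwise disjoint. (In the constant case, take $8\rho_{n+1}<\rho_n$.)

Proposition 5.1 now applies with a suitable $P$, and provides a function $f$. If $f$ had an $L$-Lipschitz quasiconvex extension to $A$, then (6) would give $5PL\theta_n>1$ or $3PL\|v_n\|\ge1$ for each $n$. This is impossible, because $\theta_n\to0$ and $v_n\to0$. □

We close by showing that boundedness cannot be dropped from the first case of Corollary 3.6. By [3], continuous quasiconvex extensions do exist in the following example.

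**Example 5.3.** *In the Euclidean space $\mathbb R^3$, consider the open convex set*
$$A:=\{(s_1,s_2,t):\ s_1>0,\ s_2^2<s_1(1+t)\}$$
*and the plane $Y:=\mathbb R^2\times\{0\}$. Some $1$-Lipschitz quasiconvex function on $C:=A\cap Y$ has no uniformly continuous quasiconvex extension to $A$.*

*Proof.* Let $(\theta_n)$ be a sequence in $\{1/k:k\in\mathbb N\}$ that takes each of these values infinitely often. Let $g(s_1,s_2):=s_1$, $P:=2$ and $\rho_n:=1$. For an integer $m=m_n\ge4$, put
$$c_n:=(m^2,m),\quad w_n:=\Big(1,\frac1{2m}\Big),\quad e_n:=(0,1),\quad\varphi_n(s_1,s_2):=s_2-\frac{s_1}{2m},\quad v_n:=\Big(0,0,\frac7m\Big).$$
Conditions (a) and (b) of Proposition 5.1 hold. At the point $(s_1,s_2)=\pi_n(a,b)$ we have $s_1=m^2+a$ and
$$s_2^2-s_1=2mb\theta_n+\Big(\frac a{2m}+b\theta_n\Big)^2 .$$
For large $m$, this quantity is negative when $(a,b)$ is $(1,-1)$, $(5,-1)$ or $(7,-3)$, and it is less than $7\theta_ns_1/m$ when $(a,b)=(1,3)$. So (c) holds if $m_n$ is large enough. Choosing $(m_n)$ strictly increasing, we also get (d) and $v_n\to0$.

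Let $f$ be given by Proposition 5.1, and suppose that $F$ is a uniformly continuous quasiconvex extension of $f$ to $A$. Fix $k$ with $\omega_F(10/k)\le1$. By (6), $\omega_F(\|v_n\|/k)\ge\frac1{6k}$ for the infinitely many $n$ with $\theta_n=1/k$. Since $v_n\to0$, this contradicts the uniform continuity of $F$. □

## References

[1] H.H. Bauschke and J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.

[2] A. Beck and D.J. Newman, *Yet more on the linear search problem*, Israel J. Math. **8** (1970), 419–429.

[3] C.A. De Bernardi, *On the extension of continuous quasiconvex functions*, J. Optim. Theory Appl. **187** (2020), 421–430.

[4] C.A. De Bernardi and L. Veselý, *On extension of uniformly continuous quasiconvex functions*, Proc. Amer. Math. Soc. **151** (2023).

[5] C.A. De Bernardi and L. Veselý, *Extendability of continuous quasiconvex functions from subspaces*, J. Math. Anal. Appl. **526** (2023), 127277.

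[6] C.A. De Bernardi and L. Veselý, *Rotundity properties, and non-extendability of Lipschitz quasiconvex functions*, J. Convex Anal. **30** (2023), 329–342.

[7] C.A. De Bernardi and L. Veselý, *Extendability of quasiconvex functions in finite-dimensional normed spaces*, preprint, 2026, arXiv:2603.05206.

[8] M. Goemans and J. Kleinberg, *An improved approximation ratio for the minimum latency problem*, Math. Programming **82** (1998), 111–124.

[9] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards **49** (1952), 263–265.

[10] S.M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control **13** (1975), 271–273.
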